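# How Many Conditioning Variables Can SECMI Handle? Sharp Growth Thresholds for the Short Expansion of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short Expansion of Conditional Mutual Information ($SECMI$) was proposed for testing independence of discrete variables $X$ and $Y$ given many variables $Z_1,\dots,Z_m$. Its known limit theory, a dichotomy between a normal law and a Gaussian quadratic form, keeps both $m$ and the distribution fixed. We prove a finite-sample approximation which covers both cases and the transition between them, under arbitrary dependence among the $Z_s$. The admissible growth of $m$ with the sample size $n$ is decided by the table $q$ of $(X,Y)$ alone. It is $m=o(n^2)$ if $1-q(x|y)-q(y|x)+q(x,y)$ is nonzero in every cell, and $m=o(n)$ otherwise. For every table the corresponding range is sharp. Within this range the approximation holds if and only if the linear term satisfies Lindeberg's condition. We also find the order of the variance, characterize asymptotic normality, and give a calibration which remains valid when every stratum of $Z$ contains a single observation.

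**Keywords:** conditional independence tests, mutual information, interaction information, high-dimensional asymptotics, Gaussian quadratic forms

## 1. Introduction

Feature selection and Markov blanket discovery require tests of whether $X$ and $Y$ are independent given a vector $Z=(Z_1,\dots,Z_m)$. The plug-in conditional mutual information is poorly suited to large $m$, because the number of strata of $Z$ grows exponentially. Kubkowski, Mielniczuk and Teisseyre (2021) therefore proposed the plug-in estimator $\widehat{SECMI}$ of

$$SECMI=(1-m)I(X,Y)+\sum_{s=1}^m I(X,Y|Z_s),\tag{1}$$

which uses only three-way tables. In feature selection, (1) is known as the CIFE criterion (Lin and Tang, 2006).

Their main result (Theorem 2 there) concerns a fixed $m$ and a fixed, strictly positive distribution. If a certain variance $\sigma^2$ is positive, then $n^{1/2}(\widehat{SECMI}-SECMI)$ is asymptotically $N(0,\sigma^2)$. Otherwise $2n(\widehat{SECMI}-SECMI)$ converges to a Gaussian quadratic form. The result does not say how large $n$ must be relative to $m$, although the statistic was designed for large $m$. Nor does it describe the case of a small positive $\sigma$.

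Dichotomies of this type were found earlier by Studený (1987) and Vuong (1989). Related results treat more general reduced-order criteria (Kubkowski, Łazęcka and Mielniczuk, 2020), simultaneous conditional independence hypotheses (Łazęcka and Mielniczuk, 2021) and resampling (Łazęcka, Kołodziejek and Mielniczuk, 2023). To our knowledge, the limit theorems in this line of work all keep $m$ fixed.

Keeping the linear and quadratic terms together in order to obtain uniformity is an idea used by Shi (2015) for Vuong's test; see Liao and Shi (2020) for semiparametric and nonparametric models. Huang, Liu, Duncan and Gandy (2023) prove such an approximation for high-dimensional U-statistics, and Huang, Austern and Orbanz (2024) treat approximately polynomial statistics. Applying these general results requires control of the remainder and of higher moments relative to the variance. This is the main difficulty for (1), whose terms have opposite signs and may cancel.

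We determine how far this cancellation can go, and obtain the following results.

- A single Gaussian polynomial of degree two approximates $\widehat{SECMI}$, with an explicit error bound and with no condition on the dependence among the $Z_s$. The theorem of Kubkowski et al. (2021) is a special case.
- The approximation allows $m=o(n^2)$, except for an explicit family of tables of $(X,Y)$, for which it allows $m=o(n)$. Neither range can be enlarged for any table.
- When $m$ grows, $\sigma>0$ is neither necessary nor sufficient for asymptotic normality. We give the condition which replaces it.

Section 2 fixes notation. Section 3 determines the size of the quadratic term, Section 4 contains the main results, and Section 5 applies them to testing. Proofs are in the appendices.

## 2. Preliminaries

Let $\xi=(X,Y,Z_1,\dots,Z_m)$ have distribution $P$. Its coordinates take values in finite sets $\mathcal X,\mathcal Y,\mathcal Z_s$, each with at least two elements. We observe $n\ge3$ independent copies $\xi_1,\dots,\xi_n$. Put $V=(X,Y)$. We write $p$ for marginal and conditional mass functions of $P$, and $q$ for those of $V$. Logarithms are natural.

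Throughout, $P$ belongs to the class $\mathcal P_m(\delta)$ of distributions satisfying

$$p(x,y,z_s)\ge\delta\qquad\text{for all }s,x,y,z_s.\tag{2}$$

This condition involves only the tables used in (1). In particular, the $Z_s$ may be copies of one another. The letter $C$ denotes constants depending only on $\delta$, and $a\asymp b$ means $a/C\le b\le Ca$. In asymptotic statements $\delta>0$ is fixed, while $m$ and $P$ may depend on $n$. The Kolmogorov distance is denoted by $d_K$.

For $B\subseteq\{X,Y\}$ put

$$c_B=(1-m)(-1)^{|B|},\qquad c_{B\cup\{Z_s\}}=(-1)^{|B|}.$$

Sums over $A$ run over these sets of coordinates. Then $\sum_Ac_A=0$, $\sum_A|c_A|\le8m$ and $SECMI=\sum_Ac_A\mathbb E\log p(\xi_A)$.

Let $E_A$ be conditional expectation given $\xi_A$, viewed as an orthogonal projection in $L^2(P)$. Define

$$g=\sum_Ac_A\log p(\xi_A)-SECMI,\qquad \sigma^2=\mathbb Eg^2,\qquad H=\sum_Ac_AE_A.$$

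The operator $H$ is symmetric and annihilates constants. Since the trace of $E_A$ is the number of values of $\xi_A$,

$$\operatorname{tr}H=d:=(|\mathcal X|-1)(|\mathcal Y|-1)\Big(1+\sum_s(|\mathcal Z_s|-1)\Big).$$

Let $W$ be a standard Gaussian vector in the finite-dimensional space $L^2(P)$. We shall compare

$$T_n=2n(\widehat{SECMI}-SECMI)\qquad\text{and}\qquad G_n=2\sqrt n\,\langle g,W\rangle+\langle W,HW\rangle.$$

The variable $G_n$ has mean $d$ and variance

$$\tau^2=4n\sigma^2+2\|H\|_{HS}^2,$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Here $\sigma^2$ and $\langle W,HW\rangle$ are the variance and the quadratic form of Kubkowski et al. (2021). Indeed, the vector with entries $p(\omega)(W(\omega)-\langle W,1\rangle)$ has the multinomial covariance, and the kernel of $H$ differs from their Hessian by a constant.

## 3. Size of the Quadratic Term

The operator $H$ is in general indefinite. We compare it with three nonnegative quantities.

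The first is $D=\sum_sI(V,Z_s)$, which measures the dependence of the individual conditioning variables on $(X,Y)$.

The second is the positive semidefinite operator

$$\Gamma=\sum_sR_s,\qquad R_s=E_{V,Z_s}-E_V,$$

which describes the dependence among the $Z_s$ given $V$. For binary $Z_s$, its nonzero eigenvalues are those of the conditional correlation matrices of $Z$ given $V=v$.

The third depends only on the table of $(X,Y)$:

$$\kappa=\min_{x,y}|\kappa(x,y)|,\qquad \kappa(x,y)=1-q(x|y)-q(y|x)+q(x,y).$$

We always have $\kappa\le1$, and $\kappa>0$ outside a Lebesgue null set of tables. If $X\perp Y$, then $\kappa(x,y)=(1-q(x))(1-q(y))\ge\delta^2$. An example with $\kappa=0$ is a pair of uniform binary variables with $P(X=Y)=2/3$.

**Theorem 1** *Let $P\in\mathcal P_m(\delta)$.*

*(i) We have $\|H\|_{HS}^2\ge d/4\ge m/4$.*

*(ii) For both the operator norm and the Hilbert–Schmidt norm,*

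$$C^{-1}\big(D+\kappa^2\|\Gamma\|\big)\le\|H\|\le C\big(D+\|\Gamma\|\big).$$

*(iii) We have $\|\Gamma\|_{HS}^2\asymp\sum_{s,t=1}^mI(Z_s,Z_t|V)$.*

Thus, when $\kappa$ is bounded away from zero, cancellation changes the size of the quadratic term by at most a constant factor. In that case $\tau^2$ has the exact order

$$n\sigma^2+\Big(\sum_sI(V,Z_s)\Big)^2+\sum_{s,t}I(Z_s,Z_t|V).$$

## 4. Distribution of $SECMI$ for a Growing Conditioning Set

### 4.1 Uniform Approximation and Its Range

Define the effective number of conditioning variables and the Lindeberg ratio by

$$m_*=\min\Big(m,\frac{\sqrt m}{\kappa^2}\Big),\qquad L_n=n\,\mathbb E\min\Big(\frac{g^2}{\tau^2},\frac{|g|^3}{\tau^3}\Big),$$

with $m_*=m$ if $\kappa=0$. The condition $L_n\to0$ is Lindeberg's condition for the summands $g(\xi_i)/\tau$. If $\sigma=0$, then $L_n=0$. Otherwise $L_n$ is at most the usual Berry–Esseen ratio $\mathbb E|g|^3/(\sigma^3\sqrt n)$.

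The next two theorems are our main results.

**Theorem 2** *(i) For all $n$, $m$ and $P\in\mathcal P_m(\delta)$,*

$$d_K(T_n,G_n)\le C\Big(L_n+\sqrt{m_*/n}\Big)^{1/7}.$$

*(ii) If $m_*=o(n)$, then $d_K(T_n,G_n)\to0$ if and only if $L_n\to0$.*

For fixed $P$ we have $L_n=O(n^{-1/2})$. Moreover $G_n/(2\sqrt n)$ converges to $N(0,\sigma^2)$, and $G_n=\langle W,HW\rangle$ if $\sigma=0$. So part (i) contains both parts of Theorem 2 of Kubkowski et al. (2021).

**Theorem 3** *For every strictly positive table $q$ there is $\delta_q>0$ such that the following holds for $0<\delta\le\delta_q$ and every sequence $m=m_n$. The convergence*

$$\sup\big\{d_K(T_n,G_n):\ P\in\mathcal P_m(\delta),\ (X,Y)\sim q,\ \sigma=0\big\}\longrightarrow0$$

*takes place*

*(i) if and only if $m=o(n^2)$, when $\kappa>0$;*

*(ii) if and only if $m=o(n)$, when $\kappa=0$.*

*The same is true if the supremum is restricted to strictly positive $P$.*

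The counterexamples at the two thresholds have different causes. At $m\asymp n^2$, the second-order biases of the $m$ summands add up to the order of the standard deviation. If $\kappa(v)=0$, dependence among the $Z_s$ confined to the cell $V=v$ can be invisible to the quadratic term. It still enters the cubic term, which becomes as large as the quadratic one at $m\asymp n$.

**Remark 1** Lindeberg's condition does not follow from (2), even for $m=3$. Let $X,Y$ be independent uniform signs and $Z_s=XY\theta_s$, where $(\theta_1,\theta_2,\theta_3)$ is an exchangeable vector of signs independent of $V$. Let the number $N$ of its positive entries equal $1,2,3$ with probabilities $1/n,\,1-2/n,\,1/n$. Then $g=(N-2)\log2$ and $\tau\asymp1$, so $L_n\not\to0$.

### 4.2 Asymptotic Normality

**Corollary 1** *Assume $m_*=o(n)$. Then $(T_n-d)/\tau\xrightarrow{d}N(0,1)$ if and only if $L_n\to0$ and $\|H\|_{op}=o(\tau)$. If $\kappa$ is bounded away from zero, the last condition is equivalent to $D+\|\Gamma\|_{op}=o(\tau)$.*

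Both halves of the fixed-$m$ dichotomy can therefore fail. If all coordinates of $\xi$ are independent, then $\sigma=0$, $D=0$ and $\|\Gamma\|_{op}=1$. The limit is then normal whenever $m\to\infty$ and $m=o(n^2)$.

In the other direction, fix a dependent pair $(X,Y)$ with $\kappa>0$. Let $Z$ be a vector of uniform signs with pairwise correlations $1/2$, independent of $V$. Then $\sigma$ is a positive constant, and both norms of $\Gamma$ have order $m$. Within the range $m=o(n^2)$, the standard normal limit holds exactly when $m=o(\sqrt n)$.

## 5. Testing with $SECMI$ When Strata Are Small

Kubkowski et al. (2021) calibrate their test by permuting $X$ within the strata of $Z$. For large $m$ all strata may be singletons, and the permutations then leave the sample unchanged. We use random signs instead, as Dehling and Mikosch (1994) do with random weights for degenerate U-statistics and Wang and Xu (2022) do for high-dimensional means.

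Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the sample. Let $n_A(a)$ count the observations with $\xi_{i,A}=a$, and put

$$T_n^*=\sum_Ac_A\sum_{a:\,n_A(a)>0}\frac1{n_A(a)}\Big(\sum_{i:\,\xi_{i,A}=a}\varepsilon_i\Big)^2.$$

One replicate costs $O(nm)$ operations. Consider the hypothesis called Scenario 1 by Kubkowski et al. (2021):

$$X\perp Y\quad\text{and}\quad X\perp Y\,|\,Z_s\ \text{ for every }s.\tag{3}$$

It holds, for instance, when $X\perp(Y,Z)$. It differs from $X\perp Y|Z$, under which $SECMI$ need not vanish. Fix $\alpha\in(0,1)$ and reject (3) when $2n\widehat{SECMI}$ exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the sample.

**Theorem 4** *(i) If $m_*=o(n)$, the Kolmogorov distance between the conditional law of $T_n^*$ and the law of $\langle W,HW\rangle$ tends to zero in probability.*

*(ii) If (3) holds and $m=o(n^2)$, the rejection probability tends to $\alpha$.*

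*(iii) If $m_*=o(n)$ and $n\,SECMI/\tau\to\infty$, the rejection probability tends to one.*

The same reference distribution serves whether or not the limit is normal, so no choice between parametric families is needed.

## 6. Conclusions and Future Work

For almost every table of $(X,Y)$, the second-order theory of $\widehat{SECMI}$ needs only a sample size large compared with $\sqrt m$, together with Lindeberg's condition. For the remaining tables the sample size must be large compared with $m$.

We do not claim that the exponent $1/7$ in Theorem 2 is optimal. Theorem 3 concerns the reference law $G_n$, and does not rule out higher-order approximations with a wider range. Growing alphabets and higher-order truncations of the Möbius expansion are also left open.

## Appendix A. Proof of Theorem 1

For $r=2,3$ define the symmetric kernels

$$e_A^{(r)}(\omega_1,\dots,\omega_r)=\frac{\mathbf 1\{\omega_{1,A}=\dots=\omega_{r,A}\}}{p(\omega_{1,A})^{r-1}},\qquad h^{(r)}=\sum_Ac_Ae_A^{(r)}.$$

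Norms of kernels refer to the product measure. The kernel of $H$ is $h=h^{(2)}$, so $\|h\|_2=\|H\|_{HS}$.

We have $h^{(r)}=h_0^{(r)}+\sum_{s=1}^mh_s^{(r)}$, where

$$h_0^{(r)}=\sum_B(-1)^{|B|}e_B^{(r)},\qquad h_s^{(r)}=\sum_B(-1)^{|B|}e_B^{(r)}\Big[\frac{\mathbf 1\{z_1=\dots=z_r\}}{\pi_B(z_1)^{r-1}}-1\Big].\tag{4}$$

Here $B\subseteq\{X,Y\}$, $z_j$ is the $Z_s$-coordinate of $\omega_j$, and $\pi_B$ is the mass function of $Z_s$ given $\xi_B=\omega_{1,B}$. The kernels in (4) are bounded by $C$. Let $H_0,H_s$ be the corresponding operators for $r=2$.

Put $\beta_s=\max_{v,v',z}|P(Z_s=z|V=v)-P(Z_s=z|V=v')|$. For mass functions $\pi',\pi$, the bound $\log x\le x-1$ and Pinsker's inequality give

$$KL(\pi'\|\pi)\le\chi^2(\pi'\|\pi)\le\frac{\|\pi'-\pi\|_1^2}{\min\pi}\le\frac{2KL(\pi'\|\pi)}{\min\pi}.\tag{5}$$

Hence $\beta_s^2\asymp I(V,Z_s)$ and $\sum_s\beta_s^2\asymp D$.

**Proof of (i).** The range of $H$ lies in the sum of the ranges of $E_V,R_1,\dots,R_m$. Therefore

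$$\operatorname{rank}H\le|\mathcal X||\mathcal Y|\Big(1+\sum_s(|\mathcal Z_s|-1)\Big)\le4d.$$

Since $\operatorname{tr}H=d$, we get $\|H\|_{HS}^2\ge d/4$, and also $\|H\|_{op}\ge1/4$.

**Proof of (iii).** We have $\|\Gamma\|_{HS}^2=\sum_{s,t}\operatorname{tr}(R_sR_t)$. Each $R_s$ commutes with multiplication by $\mathbf 1\{V=v\}$. Computing the trace separately on each set $\{V=v\}$ gives

$$\operatorname{tr}(R_sR_t)=\sum_v\chi^2\big(P_{Z_s,Z_t|v}\,\big\|\,P_{Z_s|v}\otimes P_{Z_t|v}\big).$$

By (2) and (5), this has the order of $I(Z_s,Z_t|V)$.

**Proof of (ii).** *Step 1: $D\le C\|H\|_{op}$.* For $x\ne x'$ and $y\ne y'$ let

$$f=\frac{(\mathbf 1\{X=x\}-\mathbf 1\{X=x'\})(\mathbf 1\{Y=y\}-\mathbf 1\{Y=y'\})}{q(X,Y)}.$$

There are at most $C$ such functions. Each satisfies $E_Vf=f$, $E_Xf=E_Yf=0$ and $\|f\|_2\le C$. Thus $\langle f,H_0f\rangle=\|f\|_2^2$ and

$$-\langle f,H_sf\rangle=\|E_{X,Z_s}f\|_2^2+\|E_{Y,Z_s}f\|_2^2-\|E_{Z_s}f\|_2^2\ge\max\big(\|E_{X,Z_s}f\|_2^2,\|E_{Y,Z_s}f\|_2^2\big).$$

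The inequality holds because $E_{Z_s}f$ is a projection of each of the other two functions.

The value of $E_{X,Z_s}f$ at $(x,z)$ is $(p(z|x,y)-p(z|x,y'))/p(x,z)$. Its squared norm is therefore at least $(p(z|x,y)-p(z|x,y'))^2$ for every $z$. Likewise $\|E_{Y,Z_s}f\|_2^2\ge(p(z|x,y)-p(z|x',y))^2$.

Any two cells are joined by changing $x$ and then $y$, so $\beta_s^2\le-4\sum_f\langle f,H_sf\rangle$. Summing over $s$,

$$\sum_s\beta_s^2\le4\sum_f\big(\|f\|_2^2-\langle f,Hf\rangle\big)\le C(1+\|H\|_{op})\le C\|H\|_{op}.$$

*Step 2: $\kappa^2\|\Gamma\|\le C\|H\|$.* Assume $\kappa>0$. Let $Q_v$ be the projection $f\mapsto\mathbf 1\{V=v\}(f-E_Vf)$, so that $\Gamma=\sum_vQ_v\Gamma Q_v$.

Take $f$ in the range of $Q_v$. Then $E_Bf=0$ for all $B\subseteq\{X,Y\}$, and $R_sf=\mathbf 1\{V=v\}f_s(Z_s)$ for some function $f_s$. Hence $H_0f=0$ and

$$\langle f,H_sf\rangle=\sum_B(-1)^{|B|}\|E_{B,Z_s}R_sf\|_2^2=\sum_zp(v,z)f_s(z)^2\sum_B(-1)^{|B|}\frac{q(v)}{q(v_B)}\,\frac{p(z|v)}{p(z|v_B)}.$$

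The last ratio differs from one by at most $\beta_s/\delta$, and $\sum_B(-1)^{|B|}q(v)/q(v_B)=\kappa(v)$. Consequently

$$\big|\langle f,H_sf\rangle-\kappa(v)\|R_sf\|_2^2\big|\le C\beta_s\|R_sf\|_2^2\le\Big(\frac\kappa2+\frac{C\beta_s^2}\kappa\Big)\|R_sf\|_2^2.$$

Summation over $s$ gives the operator inequality

$$0\le\frac\kappa2\,Q_v\Gamma Q_v\le\operatorname{sign}(\kappa(v))\,Q_vHQ_v+\frac C\kappa\sum_s\beta_s^2\,Q_vR_sQ_v.$$

Both norms are monotone on positive semidefinite operators, and $\|R_s\|_{HS}\le\delta^{-1/2}$. Taking norms and summing over $v$ yields $\kappa\|\Gamma\|\le C\|H\|+CD/\kappa$. Step 1 and $\kappa\le1$ complete the lower bound.

*Step 3: the Hilbert–Schmidt upper bound.* We prove, for both $r=2$ and $r=3$, that

$$\|h^{(r)}\|_2\le C\big(D+\|\Gamma\|_{HS}\big).\tag{6}$$

For $M\subseteq\{1,\dots,r\}$, let $\Pi_M$ apply $\mathrm{Id}-E_V$ to the arguments in $M$ and $E_V$ to the other arguments. These projections sum to the identity.

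In (4), let $v_j$ be the $V$-coordinate of $\omega_j$ and write $p(z|v_j)=\pi_B(z)(1+a_j(z))$. Then $|a_j|\le\beta_s/\delta$ and $\sum_z\pi_B(z)a_j(z)=0$. Given $v_1,\dots,v_r$, averaging the square bracket over $z_2,\dots,z_r$ gives

$$\prod_{j\ge2}(1+a_j(z_1))-1=O(\beta_s).$$

Averaging over $z_1$ as well removes the linear terms and gives

$$\sum_z\pi_B(z)\prod_{j\ge1}(1+a_j(z))-1=O(\beta_s^2).$$

By symmetry, $\|\Pi_Mh_s^{(r)}\|_2$ is therefore at most $C\beta_s^2$, $C\beta_s$ or $C$, according as $|M|=0$, $|M|=1$ or $|M|\ge2$.

In every argument from $M$, the function $\Pi_Mh_s^{(r)}$ lies in the range of $R_s$. With $\rho_{st}=\|R_sR_t\|_{op}\le1$, it follows that

$$|\langle\Pi_Mh_s^{(r)},\Pi_Mh_t^{(r)}\rangle|\le\rho_{st}^{|M|}\,\|\Pi_Mh_s^{(r)}\|_2\,\|\Pi_Mh_t^{(r)}\|_2.$$

Also $\sum_{s,t}\rho_{st}^2\le\sum_{s,t}\operatorname{tr}(R_sR_t)=\|\Gamma\|_{HS}^2$. In the three cases, $\|\sum_{s\ge1}\Pi_Mh_s^{(r)}\|_2^2$ is thus bounded respectively by

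$$CD^2,\qquad C\sum_{s,t}\beta_s\beta_t\rho_{st}\le CD\|\Gamma\|_{HS},\qquad C\|\Gamma\|_{HS}^2.$$

The term $h_0^{(r)}$ is absorbed because $\|\Gamma\|_{HS}\ge\|\Gamma\|_{op}\ge1$. This proves (6).

*Step 4: the operator upper bound.* We have $H_s=(E_V+R_s)H_s(E_V+R_s)$, and the four blocks were bounded in Step 3 with $r=2$. For $\|f\|_2=1$ these bounds give

$$|\langle f,H_sf\rangle|\le C(\beta_s^2+\|R_sf\|_2^2),\qquad\|H_sf\|_2\le C(\beta_s+\|R_sf\|_2).\tag{7}$$

Sum the first inequality over $s$ and use $\sum_s\|R_sf\|_2^2=\langle f,\Gamma f\rangle$. ∎

The remaining proofs use the following consequence.

**Lemma 1** *We have*

$$\|h^{(3)}\|_2\le C\min(\sqrt m,\kappa^{-2})\|h\|_2\le C\sqrt{m_*}\,\|h\|_2,$$

$$\max_\omega\|h(\omega,\cdot)\|_2\le C\sqrt{m_*}\,\|h\|_2,\qquad\|h\|_\infty\le Cm\le Cm_*\|h\|_2.$$

**Proof** Put $\Lambda=D+\|\Gamma\|_{HS}$, so that $\Lambda\le Cm$. Theorem 1 gives $\sqrt m\le2\|h\|_2$ and

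$$\Lambda\le C\min(\sqrt m,\kappa^{-2})\|h\|_2=Cm_*m^{-1/2}\|h\|_2.$$

The first and last claims follow from (6) and $\sqrt m\le m_*\le m$.

For the second, let $\|f\|_2=1$. As $H_sf$ is a function of $(V,Z_s)$, we have $\|H_sf\|_\infty\le\delta^{-1/2}\|H_sf\|_2$. By (7) and the Cauchy–Schwarz inequality,

$$|(Hf)(\omega)|^2\le Cm\Lambda\le Cm_*\|h\|_2^2.$$

Take the supremum over $f$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

A kernel is *canonical* if its mean in each argument is zero when the other arguments are fixed. Write $\sum_{\ne}$ for a sum over distinct indices. For a canonical kernel $f$ of $r\le3$ arguments,

$$\Big\|\sum_{\ne}f(\xi_{i_1},\dots,\xi_{i_r})\Big\|_4\le Cn^{r/2}\|f\|_4.\tag{8}$$

To see this, split the sum according to the order of the indices and apply $r$ times Burkholder's inequality $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$ for martingale differences.

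Define

$$k(\omega_1,\omega_2,\omega_3)=h^{(3)}(\omega_1,\omega_2,\omega_3)-\sum_{i<j}h(\omega_i,\omega_j),$$

$$U=2\sum_ig(\xi_i)+\frac1n\sum_{\ne}h(\xi_i,\xi_j),\qquad U_3=\frac1{3n^2}\sum_{\ne}k(\xi_i,\xi_j,\xi_l).\tag{9}$$

**Lemma 2** *The kernel $k$ is canonical, and*

$$\|T_n-d-U+U_3\|_4\le Cm/n.\tag{10}$$

*Moreover, with $p_A$ the mass function of $\xi_A$,*

$$\mathbb ET_n=d+\frac1{6n}\sum_Ac_A\sum_a\frac1{p_A(a)}+O(mn^{-3/2}).\tag{11}$$

**Proof** Let $\hat p_A$ be the empirical counterpart of $p_A$. The definitions give the exact identity

$$T_n=2\sum_ig(\xi_i)+\sum_Ac_A\,2nKL(\hat p_A\|p_A).$$

Fix $A$, with $K$ cells of probabilities $p_a\ge\delta$. Put $u_a(\omega)=\mathbf 1\{\omega_A=a\}-p_a$ and $\bar u_a=\hat p_a-p_a$. Uniformly in $t\ge-1$ we have $(1+t)\log(1+t)-t=t^2/2-t^3/6+O(t^4)$. Since $\mathbb E\bar u_a^{16}\le Cn^{-8}$,

$$2nKL(\hat p_A\|p_A)=n\sum_a\frac{\bar u_a^2}{p_a}-\frac n3\sum_a\frac{\bar u_a^3}{p_a^2}+O_{L^4}(n^{-1}).$$

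Let $\ell(\omega)=1/p(\omega_A)-K$, a centred function. The quadratic term equals

$$K-1+\frac1n\sum_{\ne}\big(e_A^{(2)}(\xi_i,\xi_j)-1\big)+\frac1n\sum_i\ell(\xi_i).\tag{12}$$

The cubic term equals $-(3n^2)^{-1}\sum_{i,j,l}k_A(\xi_i,\xi_j,\xi_l)$, with the canonical kernel

$$k_A(\omega_1,\omega_2,\omega_3)=\sum_a\frac{u_a(\omega_1)u_a(\omega_2)u_a(\omega_3)}{p_a^2}=e_A^{(3)}(\omega_1,\omega_2,\omega_3)-\sum_{i<j}e_A^{(2)}(\omega_i,\omega_j)+2.$$

Terms with three equal indices contribute $O(n^{-1})$. Terms with exactly two equal indices contribute $-n^{-2}\sum_{\ne}k_A(\xi_i,\xi_i,\xi_j)$. Now

$$\mathbb Ek_A(\xi,\xi,\omega)=\sum_a\frac{(1-p_a)u_a(\omega)}{p_a}=\ell(\omega),$$

so $k_A(\omega',\omega',\omega)-\ell(\omega)$ is a bounded canonical kernel of two arguments. By (8), this contribution is $-n^{-1}\sum_j\ell(\xi_j)+O_{L^4}(n^{-1})$, and it cancels the last term of (12).

Summing with the coefficients $c_A$ and using $\sum_Ac_A=0$ gives $k=\sum_Ac_Ak_A$ and (10).

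For (11), keep the next Taylor term $t^4/12$, with error $O(|t|^5)$. The binomial moments are $\mathbb E\bar u_a^3=p_a(1-p_a)(1-2p_a)/n^2$ and $\mathbb E\bar u_a^4=3p_a^2(1-p_a)^2/n^2+O(n^{-3})$. They yield the classical correction (Williams, 1976)

$$\mathbb E\,2nKL(\hat p_A\|p_A)=K-1+\frac1{6n}\Big(\sum_a\frac1{p_a}-1\Big)+O(n^{-3/2}).$$

Summing over $A$ proves (11). ∎

The next lemma uses Lindeberg's replacement method, as in Mossel, O'Donnell and Oleszkiewicz (2010) and Huang et al. (2023). We keep the non-Gaussian contribution of the linear term as a separate factor, which gives the necessity statements.

Put $\psi(x)=e^{\mathrm ix}-1-\mathrm ix+x^2/2$. Then $|\psi(x)|\le\min(x^2,|x|^3)$ and $|\psi'(x)|\le x^2/2$.

**Lemma 3** *On any finite probability space, let $g$ be a centred function and $h$ a symmetric canonical kernel with operator $H$. Assume $4n\|g\|_2^2+2\|h\|_2^2=1$. Define $U$ by (9), and put*

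$$G=2\sqrt n\langle g,W\rangle+\langle W,HW\rangle-\operatorname{tr}H,\qquad\mu(t)=\mathbb E\psi(2tg),$$

$$\eta=n^{-1/2}\big(1+\max_\omega\|h(\omega,\cdot)\|_2\big)+n^{-1}\|h\|_\infty.$$

*Then $|\mu(t)|\le t^2/n$ and, with an absolute constant $C$,*

$$|\mathbb Ee^{\mathrm itU}-\mathbb Ee^{\mathrm itG}|\le n|\mu(t)|+C\eta(|t|+|t|^3),\tag{13}$$

$$|\mathbb Ee^{\mathrm itU}-(1+\mu(t))^n\,\mathbb Ee^{\mathrm itG}|\le Ce^{t^2}\eta(|t|+|t|^3).\tag{14}$$

**Proof** The bound on $\mu$ follows from $|\psi(x)|\le x^2$. Let $\zeta_j\in L^2$ represent evaluation at $\xi_j$, so that $H\zeta_j=h(\cdot,\xi_j)$. Let $W_j$ be independent copies of $W$, independent of the sample. Put

$$F(f_1,\dots,f_n)=2\sum_j\langle g,f_j\rangle+\frac1n\sum_{j\ne l}\langle f_j,Hf_l\rangle,\qquad\phi_j=\mathbb Ee^{\mathrm itF(\zeta_1,\dots,\zeta_j,W_{j+1},\dots,W_n)}.$$

Then $\phi_n=\mathbb Ee^{\mathrm itU}$. With $W=n^{-1/2}\sum_jW_j$, we have

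$$G-F(W_1,\dots,W_n)=\frac1n\sum_j\big(\langle W_j,HW_j\rangle-\operatorname{tr}H\big).$$

This is centred with variance at most $1/n$, so $|\phi_0-\mathbb Ee^{\mathrm itG}|\le|t|/\sqrt n$.

Fix $j$ and condition on the arguments $f_l$, $l\ne j$, common to $\phi_j$ and $\phi_{j-1}$. The part of $tF$ depending on $f_j$ is $\langle u+w,f_j\rangle$, where

$$u=2tg,\qquad w=\frac{2t}n\sum_{l\ne j}Hf_l$$

are centred functions. Put $\rho=\|u+w\|_2$. The conditional expectation of $e^{\mathrm i\langle u+w,f_j\rangle}$ is $e^{-\rho^2/2}$ for $f_j=W_j$. For $f_j=\zeta_j$ it is $1-\rho^2/2+\int\psi(u+w)\,dP$.

We have $|e^{-\rho^2/2}-1+\rho^2/2|\le\rho^3$, $1-e^{-\rho^2/2}\le\rho$ and $|\psi(u+w)-\psi(u)|\le|w|(u^2+w^2)$. Therefore

$$|\phi_j-(1+\mu(t))\phi_{j-1}|\le\mathbb E\Big[\rho^3+|\mu(t)|\rho+\int|w|(u^2+w^2)\,dP\Big].\tag{15}$$

For fixed $\omega$, the variables $(Hf_l)(\omega)$ are independent and centred, with variance $\|h(\omega,\cdot)\|_2^2$. Each is either Gaussian or bounded by $\|h\|_\infty$. The Cauchy–Schwarz and Rosenthal inequalities give

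$$\mathbb E|w(\omega)|\le2|t|\eta,\qquad\mathbb E|w(\omega)|^3\le C|t|^3\,\frac\eta n\,\|h(\omega,\cdot)\|_2^2.$$

Also $\|u\|_2^2\le t^2/n$, $\mathbb E\rho^2\le Ct^2/n$ and $\rho^3\le4\|u\|_2^3+4\int|w|^3dP$. So the right side of (15) is at most $C|t|^3\eta/n$.

Summing over $j$ with $|\phi_{j-1}|\le1$ gives (13). Iterating the recursion with $(1+|\mu(t)|)^n\le e^{t^2}$ gives (14). ∎

We need two published inequalities. First, if $Q$ is a nonzero polynomial of degree at most two in Gaussian variables, then $P(|Q|\le\epsilon\|Q\|_2)\le C\sqrt\epsilon$ (Carbery and Wright, 2001). The distribution function of such a polynomial $G$ with variance one is therefore Hölder continuous of order $1/2$, with an absolute constant.

Second, for such $G$, Esseen's smoothing inequality (Petrov, 1975, Chapter V, Theorem 1) gives, for any random variable $T$ and $b>0$,

$$d_K(T,G)\le C\int_{-b}^b\frac{|\mathbb Ee^{\mathrm itT}-\mathbb Ee^{\mathrm itG}|}{|t|}\,dt+Cb^{-1/2}.\tag{16}$$

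**Proof of Theorem 2** Put $\tilde T=(T_n-d)/\tau$ and $\tilde G=(G_n-d)/\tau$, with characteristic functions $\phi_T$ and $\phi_G$. We may assume $m_*\le n$. As $k$ is symmetric and canonical,

$$\mathbb EU_3^2=\frac{2(n-1)(n-2)}{3n^3}\|k\|_2^2.\tag{17}$$

Since $\|k\|_2\le\|h^{(3)}\|_2+3\|h\|_2$, Lemmas 1 and 2 give

$$\|\tilde T-U/\tau\|_2\le C\sqrt{m_*/n}.\tag{18}$$

Apply Lemma 3 to $g/\tau$ and $h/\tau$. Lemma 1 shows that $\eta\le C\sqrt{m_*/n}$, and the bound on $\psi$ shows that $n|\mu(t)|\le CL_n(|t|+|t|^3)$. With $\Delta=L_n+\sqrt{m_*/n}$, we obtain

$$|\phi_T(t)-\phi_G(t)|\le C\Delta(|t|+|t|^3).$$

Part (i) is trivial for $\Delta>1$. Otherwise it follows from (16) with $b=\Delta^{-2/7}$.

In (ii), only necessity remains. When $m_*=o(n)$, (14), (18) and $|\mu(1)|\le1/n$ give

$$|\phi_T(1)|=e^{n\operatorname{Re}\mu(1)}|\phi_G(1)|+o(1).\tag{19}$$

If $d_K(T_n,G_n)\to0$, then tightness of $\tilde G$ implies $\phi_T(1)-\phi_G(1)\to0$. Since $\tilde G$ has mean zero and variance one, $|\phi_G(1)|\ge1/2$. Hence $n\operatorname{Re}\mu(1)\to0$.

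Now $\operatorname{Re}\psi(x)=\cos x-1+x^2/2\ge C^{-1}\min(x^2,x^4)$. By the Cauchy–Schwarz inequality,

$$L_n^2\le\frac{n\sigma^2}{\tau^2}\cdot n\,\mathbb E\min\Big(\frac{g^2}{\tau^2},\frac{g^4}{\tau^4}\Big)\le Cn\operatorname{Re}\mu(1).\tag{20}$$

Thus $L_n\to0$. ∎

**Proof of Corollary 1** In an eigenbasis of $H$ we have $\tilde G=\sum_j\{a_jN_j+\lambda_j(N_j^2-1)\}$, with independent standard normal $N_j$. Here $\sum_j(a_j^2+2\lambda_j^2)=1$ and $\max_j|\lambda_j|=\|H\|_{op}/\tau$. Thus

$$\log\phi_G(t)=\sum_j\Big[-\frac12\log(1-2\mathrm it\lambda_j)-\mathrm it\lambda_j-\frac{t^2a_j^2}{2(1-2\mathrm it\lambda_j)}\Big].$$

If $\max_j|\lambda_j|\to0$, this equals $-t^2/2+O(|t|^3\max_j|\lambda_j|)$. Together with Theorem 2, this proves sufficiency.

Conversely, taking real parts gives

$$\log|\phi_G(1)|+\frac12\ge\sum_j\Big[\lambda_j^2-\frac14\log(1+4\lambda_j^2)\Big].$$

Each summand is nonnegative and strictly increasing in $|\lambda_j|$. Also $\operatorname{Re}\mu(1)\ge0$. If $|\phi_T(1)|\to e^{-1/2}$, then (19) forces both $\max_j|\lambda_j|\to0$ and $n\operatorname{Re}\mu(1)\to0$. Inequality (20) gives $L_n\to0$. The last assertion follows from Theorem 1 (ii). ∎

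## Appendix C. Proof of Theorem 3

Sufficiency follows from Theorem 2, since $L_n=0$. We prove necessity. Constants in this appendix may depend on $q$.

We use the following standard fact. If two sequences are bounded in $L^{2j}$ and their Kolmogorov distance tends to zero, then so does the difference of their $j$th moments. The variables $\tilde G$ have mean zero, variance one and bounded fourth moments.

*The construction.* Let $Z_1$ take values in $\mathcal X$, with

$$p(x,y,z_1)=\big[(1-t)\mathbf 1\{x=z_1\}+tq_X(x)\big]\,\frac{q(z_1,y)-tq_X(z_1)q_Y(y)}{1-t}.$$

For a small fixed $t>0$ this is a strictly positive mass function. Its $(X,Y)$-marginal is $q$, and $X\perp Y|Z_1$.

Let $N\le m-1$, and let $\theta_1,\dots,\theta_N$ be signs generated given $(V,Z_1)$ in one of two ways.

- (a) They are independent and uniform.
- (b) Fix a cell $v_0$ with $\kappa(v_0)=0$. If $V\ne v_0$, they are independent and uniform. If $V=v_0$, they all equal a single uniform sign.

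In both cases each individual $\theta_j$ is independent of $V$. Let $Z_2,\dots,Z_m$ consist of $w_j$ copies of $\theta_j$, where $\sum_jw_j=m-1$ and $w_j\le2m/N$. Then (2) holds with some $\delta_q>0$.

In the sum $\sum_Ac_A\log p(\xi_A)$, the terms involving $Z_1$ add up to zero. Those involving $Z_s$, for each $s\ge2$, add up to $\log\{q(X,Y)/(q(X)q(Y))\}$. The whole sum therefore vanishes, and $\sigma=SECMI=0$.

By (4),

$$h^{(r)}=h_0^{(r)}+h_1^{(r)}+h_0^{(r)}\sum_jw_j\big(2^{r-1}\mathbf 1\{\theta_j\text{ agrees in all }r\text{ arguments}\}-1\big).\tag{21}$$

For $r=2$ the sum is $\sum_jw_j\theta_j\theta_j'$. In case (b), its coefficient vanishes when both arguments have $V=v_0$, because $h_0^{(2)}(v_0,v_0)=\kappa(v_0)/q(v_0)=0$. In every other situation, the products $\theta_j\theta_j'$ are independent uniform signs given the two values of $V$. Khinchine's inequality gives $\|h\|_4\le Cm/\sqrt N$.

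On the other hand, $\operatorname{rank}H\le CN$ and $\operatorname{tr}H\ge m$, so $\|h\|_2\ge m/(C\sqrt N)$. In both cases, therefore,

$$\tau\asymp\|h\|_2\asymp\|h\|_4\asymp m/\sqrt N.\tag{22}$$

*Part (i).* Suppose that $m/n^2$ is bounded below along a subsequence. Use (a) with $N=\min(m-1,n^2)$, so that $\tau$ has order $m/n$. As $\kappa>0$, Lemma 1 gives $\|k\|_2\le C\tau$. By (10) and (17), $\tilde T$ is bounded in $L^2$.

Put

$$b_q=\sum_{x,y}\frac1{q(x,y)}-\sum_x\frac1{q(x)}-\sum_y\frac1{q(y)}+1.$$

The inequality $\sum_y1/q(x,y)\ge4/q(x)$ and its counterpart for $q(y)$ show that $b_q\ge1$.

Splitting every cell into two equal halves multiplies the sum of reciprocal probabilities by four. So the double sum in (11) is $3(m-1)b_q+O(1)$, and

$$\mathbb ET_n-d=\big(b_q/2+o(1)\big)\,m/n.$$

Thus $\mathbb E\tilde T$ stays away from zero, and $d_K(T_n,G_n)\not\to0$.

*Part (ii).* Suppose that $m/n$ is bounded below along a subsequence. Use (b) with $N=\min(m-1,n)$, so that $\tau$ has order $m/\sqrt n$. By (8), (10), (22) and $\|k\|_\infty\le Cm$, the variables $\tilde T$ are bounded in $L^4$, and $\|\tilde T-(U-U_3)/\tau\|_4\to0$.

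Write $v_0=(x,y)$, $a=q(x|y)$ and $b=q(y|x)$. The equation $\kappa(v_0)=0$ says that $q(v_0)=a+b-1$. Hence

$$q(v_0)^2\,h_0^{(3)}(v_0,v_0,v_0)=1-a^2-b^2+(a+b-1)^2=2(1-a)(1-b)>0.$$

With probability $q(v_0)^3$, all three arguments have $V=v_0$. On this event the sum in (21) equals $3(m-1)$ or $-(m-1)$. Together with (22), this gives, for large $n$,

$$\|k\|_2\ge\|h^{(3)}\|_2-3\|h\|_2\ge m/C.$$

By (17), $\mathbb EU_3^2/\tau^2$ stays away from zero. The variables $U$ and $U_3$ are orthogonal, and $\mathbb EU^2=(1-1/n)\tau^2$. Thus $\liminf\mathbb E\tilde T^2>1$ along the subsequence, and $d_K(T_n,G_n)\not\to0$.

*Strict positivity.* Mix the constructed $P$, with a small weight, with the distribution under which $(V,Z_1)$ has the same law and $Z_2,\dots,Z_m$ are independent uniform signs independent of $(V,Z_1)$. The mixture is strictly positive and has the same laws of all pairs $(V,Z_s)$. In particular $\sigma$ remains zero.

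Fix $n$ and let the weight tend to zero. The law of $T_n$ converges in total variation. The variable $G_n$ is a fixed polynomial in the Gaussian variables $\langle W,\mathbf 1\{\xi_A=a\}\rangle$, whose covariances converge. Its limit law is continuous, so it converges in Kolmogorov distance. The weight can therefore be chosen to change $d_K(T_n,G_n)$ by at most $1/n$. ∎

## Appendix D. Proof of Theorem 4

*Part (i).* Put $\tau_0=\sqrt2\|h\|_2$ and $\eta_0=\sqrt{m_*/n}$. Let $\mathcal E$ be the event that all $\hat p_A(a)$ are at least $\delta/2$. Since $m\le m_*^2=o(n^2)$, Hoeffding's inequality gives $P(\mathcal E^c)\le Cme^{-n\delta^2/2}\to0$.

On $\mathcal E$,

$$T_n^*-d=\frac1n\sum_{\ne}\varepsilon_i\varepsilon_j\hat h(\xi_i,\xi_j),$$

where $\hat h$ is $h$ with $p$ replaced by $\hat p$. Let $U^*$ be the same sum with $h$ in place of $\hat h$.

Expanding $1/\hat p$ on $\mathcal E$ gives

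$$(\hat h-h)(\xi_1,\xi_2)=-\frac1n\sum_{l=1}^n\big[h^{(3)}(\xi_1,\xi_2,\xi_l)-h(\xi_1,\xi_2)\big]+O\Big(\sum_A|c_A|\sum_a(\hat p_A(a)-p_A(a))^2\Big).$$

The remainder and the terms $l=1,2$ are $O(m/n)$ in $L^2$. Given $\xi_1,\xi_2$, the other terms are independent and centred. Averaging over the signs and using Lemma 1,

$$\mathbb E\big[(T_n^*-d-U^*)^2\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{\|h^{(3)}\|_2^2}n+\frac{m^2}{n^2}\Big)\le C\eta_0^2\tau_0^2.\tag{23}$$

Let $\phi^*$ be the conditional characteristic function of $U^*/\tau_0$, and let $\phi$ be the characteristic function of $(\langle W,HW\rangle-d)/\tau_0$. Apply (13), with zero linear term, to the observations $(\xi_i,\varepsilon_i)$ and the kernel $\varepsilon\varepsilon'h/\tau_0$. This kernel has the same nonzero eigenvalues as $H/\tau_0$, so Lemma 1 gives

$$|\mathbb E\phi^*(t)-\phi(t)|\le C\eta_0(|t|+|t|^3).$$

Following the device of Hoeffding (1952), take a second, independent sequence of signs $\tilde\varepsilon_i$. The kernel $(\varepsilon\varepsilon'-\tilde\varepsilon\tilde\varepsilon')h$ has the nonzero eigenvalues of $H$ together with those of $-H$. Divide it by $\sqrt2\tau_0$ and apply (13) at the point $\sqrt2\,t$. This gives

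$$\big|\mathbb E|\phi^*(t)|^2-|\phi(t)|^2\big|\le C\eta_0(|t|+|t|^3).$$

The two bounds imply $\mathbb E|\phi^*(t)-\phi(t)|^2\le C\eta_0(|t|+|t|^3)$.

Now apply (16) conditionally on the sample and use (23). The expectation, restricted to $\mathcal E$, of the distance in (i) is at most

$$C\int_{-b}^b\Big[\frac{\{\eta_0(|t|+|t|^3)\}^{1/2}}{|t|}+\eta_0\Big]dt+Cb^{-1/2}.$$

Let $n\to\infty$ and then $b\to\infty$.

*Part (ii).* Under (3) we have $SECMI=\sigma=0$ and $\kappa\ge\delta^2$, so $m_*=o(n)$. By Theorem 2 and part (i), the distribution function of $2n\widehat{SECMI}$ and the conditional distribution function of $T_n^*$ are both uniformly close to the continuous distribution function of $\langle W,HW\rangle$. Hence the rejection probability tends to $\alpha$.

*Part (iii).* By (i) and Chebyshev's inequality, the critical value is $d+O_P(\tau_0)$. By (18) and $\|U\|_2\le\tau$, we have $2n\widehat{SECMI}=2n\,SECMI+d+O_P(\tau)$. Since $\tau_0\le\tau$, the claim follows. ∎
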